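# AN OBSTRUCTION TO SUPERLINEAR CONVERGENCE OF POINTWISE NEWTON-TYPE METHODS FOR DIRICHLET CONTROL OF THE UNDAMPED LAMÉ SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet boundary control of the dynamical Lamé system is considered in two and three dimensions, with the standard tracking functional and constant box constraints. With strong damping, the semi-smooth Newton method is known to converge superlinearly. For the undamped system we prove a lower bound for all *pointwise methods*. In each step such a method solves one linear-quadratic problem with arbitrary pointwise weights. Otherwise it uses superposition operators and a preassigned finite number of integrals and compact operators. Active set, interior point, smoothing and splitting iterations have this form. For any countable family of pointwise methods and a Baire generic desired state in $L^2$, each method has a run that converges at best linearly, however small the positive tolerances it imposes on its subproblems. For methods built from continuous maps the same holds in exact arithmetic. The result is proved for short horizons on every smooth domain. On $C^2$ domains and rectangles with two opposite flat boundary pieces normal to a coordinate axis, it is proved for every horizon exceeding the crossing time of a pressure wave.

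*2020 Mathematics Subject Classification.* 49M15, 49J20, 74B05, 90C60.

*Key words and phrases.* Dirichlet boundary control, dynamical Lamé system, control constraints, Newton-type methods, lower bounds, geometric optics.

## 1. INTRODUCTION

This paper is concerned with the rate of convergence that Newton-type methods can attain for Dirichlet boundary control of elastic waves. The control problem reads

$$
\text{Minimize }\ \tfrac12\|Su-y_d\|_Y^2+\tfrac\alpha2\|u\|_U^2\quad\text{subject to}\quad u_-\le u\le u_+\ \text{ a.e. on }\Sigma. \tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded $C^2$ domain or a planar rectangle, and

$$
Q=(0,T)\times\Omega,\quad \Sigma=(0,T)\times\partial\Omega,\quad Y=L^2(Q)^d,\quad U=L^2(\Sigma)^d .
$$

We assume $\alpha>0$, and $u_-<u_+$ are constant vectors, compared by components.

For Lamé parameters $\lambda,\mu>0$ let $\sigma(y)=\lambda(\operatorname{div}y)I+\mu(\nabla y+\nabla y^T)$. The state $y=Su$ is the very weak solution of

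$$
Ly:=y_{tt}-\operatorname{div}\sigma(y)=0\ \text{ in }Q,\qquad y(0)=y_t(0)=0,\qquad y=u\ \text{ on }\Sigma. \tag{1.2}
$$

Body forces and initial values can be absorbed into $y_d$. Pressure (P) and shear (S) waves have the speeds $c_p=\sqrt{\lambda+2\mu}$ and $c_s=\sqrt\mu$.

Kröner [9], following Kröner, Kunisch and Vexler [10], proved local superlinear convergence of the semi-smooth Newton method for distributed and Neumann control. The proof needs a smoothing property, which in general fails for (1.2). For Dirichlet control these papers therefore add strong damping, in our case the term $-\rho\operatorname{div}\sigma(y_t)$. Without damping, the computations in [9] show iteration numbers that grow under mesh refinement. This leaves the question whether the state equation has to be changed, or whether a better choice of active sets, weights or continuation parameters would be enough.

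We answer it for the class of *pointwise methods* (Definition 2.1). In each step such a method solves one linear system of the kind that occurs in a Newton step, with any weight and to any positive tolerance it chooses. Weights, right-hand sides and iterates may be arbitrary pointwise functions, subject to a growth bound, of the position and of all earlier results. The method may also evaluate integrals and apply compact operators, as often as it specifies at the start of the step. It may use full knowledge of $S$. A *run* is a sequence of results that meets the requested tolerances.

We consider two geometric situations.

- **(G1)** The boundary is of class $C^\infty$ and $T<T_0$, where $T_0=T_0(\Omega,\lambda,\mu)>0$ is chosen in Section 4.2.
- **(G2)** The domain contains a cylinder $B\times(0,\ell)$, with $B\subset\mathbb R^{d-1}$ an open ball, whose ends $B\times\{0,\ell\}$ lie in $\partial\Omega$, and $T>\ell/c_p$.

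**Theorem 1.1.** *Assume (G1) or (G2). There is $\vartheta>0$ with the following property. For every countable family of pointwise methods there is a residual set of desired states $y_d\in Y$ for which each method of the family has a run with*

$$
\|u_k-\bar u\|_U>\vartheta^k\quad\text{for infinitely many }k. \tag{1.3}
$$

*Here $\bar u$ is the solution of (1.1). For the methods of the family that are continuous in the sense of Definition 2.1, (1.3) also holds in exact arithmetic.*

Thus no pointwise method can guarantee even R-superlinear convergence in these situations. A good initial guess does not help, since the family may contain all initial guesses from a countable dense set. The projected gradient method is pointwise and converges linearly, so linear convergence is the best order available in the class. Condition (G2) covers the domain and the parameters of the experiment in [9, Section 6.3]. We also show that the damped optimal controls converge as $\rho\to0$, and that under (G1) or (G2) no fixed pointwise method has a superlinear error bound uniform in $\rho$ (Theorem 4.1).

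The theorem has limits. The constant $\vartheta$ is small and does not predict observed rates. Long horizons on general domains are not covered, nor is exact arithmetic for discontinuous methods. No claim is made about an individual smooth $y_d$, although Proposition 2.9 excludes superlinear bounds that are uniform over the smooth data in any ball of $Y$.

The mechanism is as follows. A rapidly oscillating boundary displacement travels to another part of the boundary, in a direction set by its finest oscillation. There the constraint clips it. Clipping exposes the envelope, which oscillates on a coarser scale and in a slightly different direction, and the adjoint equation carries this envelope back. With $N$ nested envelopes, the optimal control contains a zigzag of about $N$ links whose amplitudes decay geometrically. A linear solve cannot extract an envelope where its weight does not yet oscillate. Hence each step advances by only a bounded number of links.

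The role of smoothing for semi-smooth Newton methods goes back to [6, 14]. Superlinear convergence for smoothing state equations is also known for interior point methods [13] and globalized Newton methods [15]. Papadopoulos and Hintermüller [12] study the loss of superlinear convergence of the primal-dual active set method for obstacle and Signorini problems. These results concern particular methods. Lower bounds for classes of methods are commonly based on a chain that is uncovered link by link; see [11], and [2] for second-order methods. There the objective function is designed for the purpose. Here the Hessian is prescribed by (1.2), and only $y_d$ is at our disposal. We know of no earlier lower bound of this kind for a fixed control problem. We borrow ideas from reiterated homogenization [1] and diffractive geometric optics [5], and our use of tolerances resembles the statistical query model [7].

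In Section 2 the lower bound is proved for an abstract control problem. Section 3 provides trace estimates and oscillating solutions for the Lamé system. In Section 4 the abstract assumption is verified under (G1) and (G2), and the vanishing damping limit is treated.

## 2. POINTWISE METHODS FOR A GENERAL CONTROL PROBLEM

In this section $S\in\mathcal L(U,Y)$ is arbitrary. Points of $\Sigma$ are denoted by $z$, unmarked norms are $L^2$ norms or the corresponding operator norms, and $C$ is a generic constant. We set

$$
A=S^*S,\qquad q(u)=S^*y_d-Au,
$$

and let $P$ be the pointwise projection onto $[u_-,u_+]$. The solution of (1.1) is characterized by $\bar u=P(q(\bar u)/\alpha)$. It is a Lipschitz function of $S^*y_d$ with constant $1/\alpha$. If $r=u-P(q(u)/\alpha)$, then $u-r$ solves the optimality condition with $S^*y_d$ replaced by $S^*y_d-Ar$. Hence

$$
\|u-\bar u\|\le(1+\|A\|/\alpha)\,\|u-P(q(u)/\alpha)\|. \tag{2.1}
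$$

### 2.1. The class of methods

A *weight* is a measurable diagonal matrix function $W$ with entries in $[0,1]$. We consider the linear systems

$$
\alpha u-Wq(u)=b. \tag{2.2}
$$

The formula $(\alpha+WA)^{-1}=\alpha^{-1}\big(I-W^{1/2}(\alpha+W^{1/2}AW^{1/2})^{-1}W^{1/2}A\big)$ shows that they are uniquely solvable, with

$$
\|(\alpha+WA)^{-1}\|\le(\alpha+\|A\|)/\alpha^2. \tag{2.3}
$$

This argument applies to every bounded nonnegative self-adjoint operator on an $L^2$ space.

**Definition 2.1.** A *pointwise method* stores a finite list $v$ of functions in $L^2(\Sigma)$, initially empty. It uses Borel maps $W(z,v)$, $b(z,v)$, $g(z,v)$, where $W$ takes the values of a weight and

$$
|b(z,v)|\le b_0(z)+C|v|,\qquad |g(z,v)|\le g_0(z)+C|v|^2,\qquad b_0\in L^2(\Sigma),\ g_0\in L^1(\Sigma).
$$

It has three instructions, each issued with a tolerance $\varepsilon>0$.

- **(S)** Append to $v$ a pair at distance less than $\varepsilon$ from $(u,q(u))$, where $u$ solves (2.2) with $W(\cdot,v)$ and $b(\cdot,v)$.
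- **(I)** Receive a number at distance less than $\varepsilon$ from $\int_\Sigma g(z,v(z))\,dz$.
- **(K)** Append to $v$ a function at distance less than $\varepsilon$ from $\mathcal K\,b(\cdot,v)$, where $\mathcal K$ is a compact linear operator on $U$.

Step $k$ consists of one instruction (S) and of instructions (I) and (K), for whose number a finite bound is fixed at the start of the step. It ends with an iterate of the form $u_k=b(\cdot,v)$. All choices, including the maps and tolerances, may be arbitrary functions of the numbers received so far. A *run* for $y_d$ is a sequence of returned values that obeys these rules.

The method is *continuous* if the order of the instructions and the operators $\mathcal K$ are fixed, and the maps are jointly continuous in $v$ and the received numbers, with growth bounds locally uniform in these numbers. Its *exact run* is the run without errors.

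**Remark 2.2.** The semi-smooth Newton step is (2.2) with $W$ the indicator of the inactive set of $q_k=q(u_k)$ and $b=\alpha P(q_k/\alpha)-Wq_k$. The weight $W=0$ gives a gradient evaluation, and constant weights give the resolvents used in splitting methods. Interior point, penalty and smoothing methods lead to the operator $\alpha+D+A$ with a diagonal $D\ge0$. This corresponds to $W=\alpha(\alpha+D)^{-1}$, so they are included whenever their right-hand sides obey the growth bound. Instructions (I) and (K) cover inner products, step size rules, mollifiers and coarse-grid corrections.

The bound on the number of instructions in a step is needed. Without it, a method could evaluate Fourier coefficients of $q(0)$ until Parseval's identity is nearly met. It could then write down the solution from its knowledge of $S$.

**Remark 2.3.** Tolerances do not prevent superlinear convergence when $A$ maps $U$ continuously into $L^r(\Sigma)^d$ for some $r>2$, as for the damped system in [9]. Let a semi-smooth Newton step be based on $q(\bar u)+e_1+e_2$, where $e_1=-A(u_k-\bar u)$ and $\|e_2\|<\varepsilon_k$. In each component, the linearization error is at most

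$$
2|e_2|+2|e_1|\,1_{\{2|e_1|\ge\varrho\}},
$$

where $\varrho>0$ is the distance from $q(\bar u)$ to the nearest kink of $P(\cdot/\alpha)$ other than $q(\bar u)$ itself. Hölder's inequality and (2.3) give $\|u_{k+1}-\bar u\|\le o(\|u_k-\bar u\|)+C\varepsilon_k$. With small tolerances of order $e^{-k^2}$, every run started near $\bar u$ therefore converges R-superlinearly.

### 2.2. The abstract lower bound

Operators are extended complex linearly, and functions on subsets of $\Sigma$ are extended by zero.

**Assumption 2.4.** We are given:

- an open set $\Sigma_0$ in a $C^\infty$ part of $\Sigma$, and real $\varphi,\psi\in C^\infty(\Sigma_0)$ with $\varphi_t=1$, $\psi_t=0$;
- a sequence of positive numbers $h\to0$;
- a bounded measurable real diagonal matrix function $G$ on $\Sigma_0$;
- a real operator $M$, bounded on $L^2(\Sigma_0)^d$ and on $L^\infty(\Sigma_0)^d$.

For $m\in\mathbb Z\setminus\{0\}$ and $\xi,s\in\mathbb R$ put

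$$
e_{m,\xi}=\exp\big(2\pi i(m\varphi/h^2+\xi\psi/h)\big),\qquad M(s)=e^{2\pi isG}Me^{-2\pi isG}.
$$

We require the following.

**(A1)** For all $m,\xi$ and $b\in L^2(\Sigma_0)^d$,

$$
\|A(e_{m,\xi}b)-e_{m,\xi}M(\xi^2/m)b\|_U\to0\qquad(h\to0).
$$

Moreover, $\|M(\Lambda)-M\|\to0$ along some sequence of integers $\Lambda\to\infty$.

**(A2)** There are disjoint open sets $V^0,V^1\subset\Sigma_0$, identified by a diffeomorphism, and signed coordinate vectors $e^0,e^1$, such that

$$
(e^1\cdot Ge^1)|_{V^1}-(e^0\cdot Ge^0)|_{V^0}=1 .
$$

If $b=b^je^j$ on $V^j$, $j=0,1$, and $b=0$ elsewhere, then

$$
e^j\cdot Mb=M_{j0}b^0+M_{j1}b^1\quad\text{on }V^j .
$$

Here the $M_{jl}$ are smooth functions with $|M_{jl}|\le M_+$ and $M_{01},M_{10}\le-M_-<0$. There are also corresponding points $z^j\in V^j$ and a finite set $Z\subset\Sigma_0$ containing them, such that $Mb$ is supported in any prescribed neighborhood of $Z$ once the $b^j$ are supported close enough to $z^j$.

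**(A3)** Every $\beta\in C_c^\infty(\Sigma_0)^d$ lies in the range of $S^*$. Moreover, there are functions $y_{m,\xi}$, depending on $h$, with

$$
\|S^*y_{m,\xi}-e_{m,\xi}\beta\|\to0,\qquad \limsup_{h\to0}\|y_{m,\xi}\|\le C_\beta,\qquad (y_{m,\xi},y_{m',\xi'})_Y\to0\ \text{ if }m\ne m'.
$$

The constant $C_\beta$ is independent of $m$ and $\xi$.

**(A4)** For any vectors $q_z\in\mathbb R^d$, $z\in Z$, the functions $g\in Y$ such that $S^*g=q_z$ near each $z\in Z$ are dense in $Y$.

By (A1), $M$ is self-adjoint and nonnegative, with $\|M\|\le\|A\|$. We fix an integer $\kappa\ge\|G\|_\infty$ and set

$$
\gamma=\frac{M_-}{4\alpha+16M_+},\qquad \vartheta=\tfrac12\gamma^{4\kappa}. \tag{2.4}
$$

**Theorem 2.5.** *Under Assumption 2.4 the conclusions of Theorem 1.1 hold, with $\vartheta$ given by (2.4).*

The proof occupies the rest of this section.

### 2.3. Profiles

Let $N$ be even and $K=2N$. On the torus $\mathbb T=(\mathbb R/\mathbb Z)^{N+1}$ we use the variables $\theta=(\theta_0,\theta')$, $\theta'=(\theta_1,\dots,\theta_N)$. The variable $\theta_0$ will mark the position along the zigzag, and $\theta'$ will carry the envelopes.

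A *profile* is a square integrable function $\mathbf v(z,\theta)$ on $\Sigma\times\mathbb T$ that is independent of $\theta$ for $z\notin\Sigma_0$. It is a *step profile* if, for some $r$, it is constant in $\theta$ on each half-open grid box of side $2^{-r}/K$. The maps in Definition 2.1 send step profiles to step profiles.

For $n\in\mathbb Z^{N+1}\setminus\{0\}$ let $J(n)$ be the largest $l$ with $n_l\ne0$. Let $\Delta_l$ be the projection onto the Fourier modes with $J(n)=l$, and let $E$ be the mean over $\theta$. Thus $\Delta_l$ is the mean over $\theta_{l+1},\dots,\theta_N$ minus the mean over $\theta_l,\dots,\theta_N$. Define the unitary operator $R$ by

$$
(R\mathbf v)_i(z,\theta)=\mathbf v_i\big(z,\theta_0+G_{ii}(z)/K,\theta'\big),\qquad z\in\Sigma_0 .
$$

With $M$ acting in $z$, we set

$$
\mathbf A'=\sum_{l\ge2\text{ even}}M\Delta_l+\sum_{l\text{ odd}}R^{-1}MR\,\Delta_l,\qquad \mathbf A=AE+M\Delta_0+\mathbf A'.
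$$

On the $n$th Fourier coefficient, $\mathbf A$ acts as $A$ if $n=0$, as $M$ if $J(n)$ is even, and as $M(-n_0/K)$ if $J(n)$ is odd. So $\mathbf A$ is self-adjoint and nonnegative, commutes with each $\Delta_l$, and satisfies $\|\mathbf A\|\le\|A\|$.

For an integer $D\ge1$ let $I_D=[-D/K,D/K]\subset\mathbb R/\mathbb Z$. We denote by $\mathcal B_D$ the class of profiles that are independent of $\theta'$ whenever $\theta_0\notin I_D$. This class is preserved by superposition and by averaging over grid boxes. A linear solve enlarges $D$ only by a fixed amount.

**Lemma 2.6.** *Let the weight $\mathbf W$ and the profiles $\mathbf b,\mathbf f$ belong to $\mathcal B_D$. If*

$$
\alpha\mathbf w-\mathbf W\mathbf q=\mathbf b,\qquad \mathbf q=\mathbf f-\mathbf A\mathbf w, \tag{2.5}
$$

*then $\mathbf w,\mathbf q\in\mathcal B_{D+2\kappa}$.*

*Proof.* Let $l\ge1$ and $\mathbf x=\Delta_l\mathbf w$. For $\theta_0\notin I_D$ the weight commutes with $\Delta_l$, and $\Delta_l\mathbf b=\Delta_l\mathbf f=0$. Hence $\alpha\mathbf x+\mathbf W\mathbf A\mathbf x=0$ there.

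Let $l$ be odd. Since $\mathbf W$ is diagonal, $\widetilde{\mathbf W}=R\mathbf WR^{-1}$ is again a weight. For almost every $\theta$ with $\theta_0\notin I_{D+\kappa}$ we obtain

$$
\big(\alpha+\widetilde{\mathbf W}(\cdot,\theta)M\big)(R\mathbf x)(\cdot,\theta)=0\quad\text{on all of }\Sigma_0.
$$

By (2.3), $(R\mathbf x)(\cdot,\theta)=0$. Therefore $\mathbf x$ and $\mathbf A\mathbf x=R^{-1}MR\mathbf x$ vanish for $\theta_0\notin I_{D+2\kappa}$. For even $l$ the same argument applies without $R$. ∎

Next we realize profiles as functions on $\Sigma$. Choose a sequence of tuples $\Lambda=(\Lambda_0,\dots,\Lambda_N)$ with $\Lambda_0=1$ such that, for $l\ge1$, the numbers $\Lambda_l/K$ tend to infinity along the integers from (A1), and $\Lambda_{l-1}^2/\Lambda_l\to0$. Put

$$
\theta_l(z)=\begin{cases}\Lambda_l\,\varphi(z)/h^2,&l\text{ even},\\ \Lambda_l\big(\varphi(z)/h^2+K^{-1/2}\psi(z)/h\big),&l\text{ odd},\end{cases}
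\qquad (\iota\mathbf v)(z)=\mathbf v(z,\theta(z)).
$$

On step profiles, $\iota$ is well defined and commutes with all superposition operators. We write $\operatorname{Lim}=\limsup_\Lambda\limsup_{h\to0}$. Finitely many strict upper bounds on such limits can be met by a single choice of $(\Lambda,h)$.

**Lemma 2.7.**

(i) *For $b\in L^1(\Sigma_0)$ and every Riemann integrable Borel function $g$ on $\mathbb T$,*

$$
\operatorname{Lim}\Big|\int_{\Sigma_0}b(z)g(\theta(z))\,dz-\int_{\Sigma_0}b\int_{\mathbb T}g\Big|=0.
$$

*In particular, $\|\iota\mathbf v\|\to\|\mathbf v\|$ and $\mathcal K\iota\mathbf v\to\mathcal KE\mathbf v$ in this sense, for step profiles $\mathbf v$ and compact $\mathcal K$.*

(ii) *For step profiles $\mathbf v,\mathbf w$ we have $\operatorname{Lim}\|A\iota\mathbf v-\iota\mathbf w\|\le\|\mathbf A\mathbf v-\mathbf w\|$.*

(iii) *Let $\beta\in C_c^\infty(\Sigma_0)^d$, let $g$ be a step function on $\mathbb T$, and let $\varepsilon>0$. There are $y\in Y$, depending on $(\Lambda,h)$, with $\operatorname{Lim}\|S^*y-\iota(\beta g)\|\le\varepsilon$ and $\operatorname{Lim}\|y\|\le C'_\beta\|g\|$. The constant $C'_\beta$ does not depend on $N$, $g$ or $\varepsilon$.*

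*Proof.* Fix $n\ne0$. Let $m_e$ and $m_o$ be the sums of $n_l\Lambda_l$ over even and odd $l$. Then

$$
e^{2\pi in\cdot\theta(z)}=e_{m,\xi}(z),\qquad m=m_e+m_o,\quad \xi=K^{-1/2}m_o,
$$

and eventually $|m|\ge\Lambda_{J(n)}/2$. Integration by parts in $t$ proves (i) for characters $g$ and $b\in C_c^\infty(\Sigma_0)$. The general case follows by density in $b$, and by enclosing $g$ between trigonometric polynomials.

If $J(n)$ is even, then $\xi^2/m=m_o^2/(Km)\to0$. If $J(n)$ is odd, then

$$
\frac{\xi^2}{m}=\frac{m_o-m_e}{K}+\frac{m_e^2}{Km}=-\frac{n_0}{K}+\sum_{l\ge1}(-1)^{l+1}n_l\frac{\Lambda_l}{K}+o(1).
$$

We have $\|M(s+s')-M(s)\|=\|M(s')-M\|$, and $M(\cdot)$ is norm continuous. So $M(\xi^2/m)$ tends to $M$ in the first case and to $M(-n_0/K)$ in the second. By (A1), $\operatorname{Lim}\|A\iota\mathbf v-\iota\mathbf A\mathbf v\|=0$ whenever $\mathbf v$ is a trigonometric polynomial in $\theta$. By (i), $\iota$ is asymptotically isometric on sums of such polynomials and step profiles. Approximating a step profile by Fourier sums gives (ii).

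For (iii), replace $g$ by a sufficiently accurate Fourier sum. With $S^*y_\beta=\beta$, take

$$
y=\hat g(0)y_\beta+\operatorname{Re}\sum_{n\ne0}\hat g(n)\,y_{m(n),\xi(n)} .
$$

The finitely many integers $m(n)$ are eventually distinct. The bounds follow from (A3), (i) and Bessel's inequality. ∎

### 2.4. The cascade

For $y\in\mathbb Z$ we call $\{y/K\le\theta_0<(y+1)/K\}$ the *cell* $y$. The indices of $V^j$, $e^j$ and $M_{jl}$ are read modulo 2.

**Lemma 2.8.** *Let $\beta\in C_c^\infty(V^0)$, $0\le\beta\le1$, be regarded also as a function on $V^1$. There are step profiles $\mathbf x$ and $\mathbf g\in\mathcal B_1$, parallel to $e^j$ on $V^j$ and zero elsewhere, with the following properties.*

(a) *On $V^j$ we have $0\le e^j\cdot\mathbf x\le\beta$ and $\alpha\,e^j\cdot\mathbf x=\max\{0,\,e^j\cdot(\mathbf g-\mathbf A'\mathbf x)\}$.*

(b) *On $V^j$ we have $\mathbf g=\beta\,(g^j_0+M_{j0}g^j_1+M_{j1}g^j_2)\,e^j$, with step functions $g^j_i(\theta)$. These functions and $\mathbf A'\mathbf x$ are bounded uniformly in $N$.*

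(c) *On $V^1$ and in the cell $N/2$ we have $\mathbf x=\gamma^{N-1}\beta\,1_{[0,1/2)}(\theta_1)\,e^1$.*

*Proof.* Let $r_l=1$ for $\theta_l\in[0,\frac12)$ and $r_l=-1$ otherwise. Let $\chi_j$ be the indicator of $\{r_1=\dots=r_j=1\}$, with $\chi_0=1$. Then

$$
\Delta_l\chi_j=2^{-(j-l+1)}r_l\chi_{l-1}\quad(1\le l\le j),\qquad \Delta_l\chi_j=0\quad(l>j). \tag{2.6}
$$

In particular, $\sum_{l\ge1}|\Delta_l\chi_j|\le1$.

For $0\le j\le N+1$, let *site $j$* be the set where $z\in V^j$ and $\theta_0$ lies in the cell $\lceil(N-j)/2\rceil$. The sites are disjoint. Define

$$
\mathbf x=\gamma^{N-j}\beta\chi_je^j\ \text{ on site }j\quad(1\le j\le N),\qquad \mathbf x=0\ \text{ elsewhere}.
$$

Then (c) holds. The bound on $\mathbf A'\mathbf x$ follows from (2.6), since $M$ is bounded on $L^\infty$.

Consider the components along $e^0$ on $V^0$ and $e^1$ on $V^1$. By (A2), $M$ couples the cell $y$ over $V^0$ with the cell $y$ over $V^1$. The operator $R^{-1}MR$ couples it with the cell $y+1$ over $V^1$. The coefficients are $M_{jl}$ in both cases. Hence $\mathbf A'$ couples sites $j$ and $j+1$ exactly through the $\Delta_l$ with $l\equiv j\pmod2$.

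On site $j$, $1\le j\le N-1$, this gives $e^j\cdot\mathbf A'\mathbf x=\gamma^{N-j-1}\beta F_j$, where

$$
F_j=M_{j,j+1}\sum_{l\equiv j}\Delta_l\chi_{j+1}+\gamma M_{jj}\sum_{l}\Delta_l\chi_j+\gamma^2M_{j,j+1}\sum_{l\equiv j-1}\Delta_l\chi_{j-1}
$$

and all sums run over $l\ge1$. Apart from these sites, $e^j\cdot\mathbf A'\mathbf x$ can be nonzero on $V^j$ only in the cell $0$, which carries the sites $N$ and $N+1$.

The function $F_j$ depends only on $z$ and $r_1,\dots,r_j$. Let $F_j^*(z)$ be its value on $\{\chi_j=1\}$. By (2.6), each term of the first sum is maximal on this set. The term $l=j$ equals $\frac14$ there and is nonpositive elsewhere. The other two sums are bounded by $1$ in modulus. Therefore

$$
F_j-F_j^*\ge\tfrac14M_--4\gamma M_+=\alpha\gamma\quad\text{on }\{\chi_j=0\}. \tag{2.7}
$$

Now set

$$
e^j\cdot\mathbf g=\begin{cases}\gamma^{N-j-1}\beta\,(\alpha\gamma+F_j^*)&\text{on site }j,\ 1\le j\le N-1,\\ e^j\cdot(\alpha\mathbf x+\mathbf A'\mathbf x)&\text{on sites }j=N,\,N+1,\end{cases}
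$$

and $\mathbf g=0$ elsewhere. This profile depends on $\theta'$ only in the cell $0$, and it has the form (b). On site $j$, $1\le j\le N-1$, the function $e^j\cdot(\mathbf g-\mathbf A'\mathbf x)$ equals $\alpha\gamma^{N-j}\beta$ where $\chi_j=1$. Elsewhere on the site it is nonpositive by (2.7). On the rest of $V^j\times\mathbb T$, (a) holds by construction. ∎

### 2.5. Proof of the lower bound

**Proposition 2.9.** *Let Assumption 2.4 hold, and let $\mathcal O\subset Y$ be open and nonempty. Suppose that returned values for $k_0\ge0$ steps of a pointwise method are given, and that they are admissible for every $y_d\in\mathcal O$. For every sufficiently large $k$ they can be continued to $k$ steps so that, for all $y_d$ in a nonempty open subset of $\mathcal O$, the continuation is admissible and $\|u_k-\bar u\|>\vartheta^k$.*

*Proof.* We proceed in four steps.

*(i) A background problem.* The map $g\mapsto y_d=g+SP(S^*g/\alpha)$ is continuous and maps $Y$ onto $Y$. For this $y_d$ we have $q(\bar u)=S^*g$. By (A4) we can therefore choose $y^0\in\mathcal O$, with solution $u^0$, such that $q^0=S^*y^0-Au^0$ takes prescribed constant values on a neighborhood $\mathcal N$ of $Z$.

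We prescribe them as follows. Near $z^j$, the component of $q^0$ belonging to $e^j$ equals that of $\alpha u_-$ if $e^j$ has positive sign, and that of $\alpha u_+$ otherwise. All other components on $\mathcal N$ equal those of $\alpha u_-$ minus $1$.

Fix $\beta\ne0$ as in Lemma 2.8, with support so small that $\mathbf x$, $\mathbf g$ and $\mathbf A'\mathbf x$ are supported in $\mathcal N\times\mathbb T$ for all $N$. This is possible by (A2).

*(ii) A problem for profiles.* Let $N=2+4\kappa(k-k_0)$, and let $\mathbf x_0$ be the mean of $\mathbf x$ over $\theta'$. Then $\mathbf A\mathbf x=\mathbf A\mathbf x_0+\mathbf A'\mathbf x$, and $\mathbf A\mathbf x_0$ is a step profile independent of $\theta'$. For $0<\eta\le1$ put

$$
\mathbf f=S^*y^0+\eta(\mathbf g+\mathbf A\mathbf x_0),\qquad \bar{\mathbf u}=u^0+\eta\mathbf x .
$$

These are step profiles, and $\mathbf f\in\mathcal B_1$. Moreover,

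$$
\mathbf f-\mathbf A\bar{\mathbf u}=q^0+\eta(\mathbf g-\mathbf A'\mathbf x).
$$

Let $\eta$ be at most the smallest component of $u_+-u_-$, and let $\eta\|\mathbf A'\mathbf x\|_\infty\le1$. Then Lemma 2.8(a) and the choice of $q^0$ give

$$
\bar{\mathbf u}=P\big((\mathbf f-\mathbf A\bar{\mathbf u})/\alpha\big). \tag{2.8}
$$

Let $\varepsilon'>0$. By Lemmas 2.8(b) and 2.7(iii) there are $y\in Y$ with $\operatorname{Lim}\|S^*y-\iota\mathbf g\|\le\varepsilon'$ and $\operatorname{Lim}\|y\|\le C$. By Lemma 2.7(i) and (ii), the desired states $y_d=y^0+\eta(y+S\iota\mathbf x_0)$ satisfy

$$
\operatorname{Lim}\|S^*y_d-\iota\mathbf f\|\le\varepsilon',\qquad \operatorname{Lim}\|y_d-y^0\|\le C\eta ,
$$

with $C$ independent of $N$ and $\varepsilon'$. We can thus fix $\eta$, independently of $k$ and $\varepsilon'$, so that (2.8) holds and eventually $y_d\in\mathcal O$. For all step profiles $\mathbf w,\mathbf q$, Lemma 2.7(ii) gives

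$$
\operatorname{Lim}\|q(\iota\mathbf w)-\iota\mathbf q\|\le\varepsilon'+\|\mathbf f-\mathbf A\mathbf w-\mathbf q\|. \tag{2.9}
$$

*(iii) A run on profiles.* We regard the functions stored so far as profiles independent of $\theta$, and continue the method on profiles. An instruction (I) is answered by the integral over $\Sigma\times\mathbb T$, and (K) by $\mathcal KE\,b(\cdot,\mathbf v)$.

For (S) with tolerance $\varepsilon$ we solve (2.5). We return averages $(\tilde{\mathbf w},\tilde{\mathbf q})$ of its solution over grid boxes, chosen so fine that the error is at most $c\varepsilon$. The constant $c>0$ depends only on $\alpha$ and $\|A\|$ and is specified in step (iv).

All stored profiles are step profiles. By Lemma 2.6, the iterate $\mathbf u_k$ belongs to $\mathcal B_D$ with $D=1+2\kappa(k-k_0)=N/2$. It is therefore independent of $\theta_1$ in the cell $N/2$. By Lemma 2.8(c) and (2.4),

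$$
\|\mathbf u_k-\bar{\mathbf u}\|\ge\tfrac12\eta\,\gamma^{N-1}K^{-1/2}\|\beta\|_{L^2(V^1)}>2\vartheta^k \tag{2.10}
$$

for all large $k$. Fix such a $k$. The run on profiles consists of finitely many instructions and does not depend on $\varepsilon'$, $\Lambda$ or $h$.

*(iv) Realization.* We return to the method the same numbers as in step (iii), together with the images under $\iota$ of the same profiles. It then issues the same instructions, and $u_k=\iota\mathbf u_k$. By Lemma 2.7(i), the answers to (I) and (K) are eventually admissible.

Consider an instruction (S). Its weight is $\iota\mathbf W$ and its right-hand side is $\iota\mathbf b$. From (2.5), (2.9) and Lemma 2.7(i) we obtain

$$
\operatorname{Lim}\Big(\|q(\iota\tilde{\mathbf w})-\iota\tilde{\mathbf q}\|+\|\alpha\iota\tilde{\mathbf w}-(\iota\mathbf W)\iota\tilde{\mathbf q}-\iota\mathbf b\|\Big)\le\varepsilon'+Cc\varepsilon. \tag{2.11}
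$$

By (2.3), the distance from $(\iota\tilde{\mathbf w},\iota\tilde{\mathbf q})$ to the exact answer has $\operatorname{Lim}$ at most $C'(\varepsilon'+c\varepsilon)$, with $C'=C'(\alpha,\|A\|)$. We take $c=1/(2C')$. For small $\varepsilon'$, all answers are then eventually admissible.

Next apply (2.9) with $\mathbf w=\bar{\mathbf u}$ and step profiles $\mathbf q$ tending to $\mathbf f-\mathbf A\bar{\mathbf u}$. With (2.8) and (2.1) this gives $\operatorname{Lim}\|\iota\bar{\mathbf u}-\bar u\|\le C\varepsilon'$. By (2.10), a suitable choice of $\varepsilon'$, $\Lambda$ and $h$ yields an admissible continuation with $\|u_k-\bar u\|>\vartheta^k$.

Finally, keep the returned values fixed. The exact answers and $\bar u$ depend continuously on $y_d$, and all required inequalities are strict. They persist on a neighborhood of $y_d$. ∎

*Proof of Theorem 2.5.* We use the Banach–Mazur game, in which two players alternately choose nested nonempty open subsets of $Y$. A set is residual if the second player can force the intersection to lie in it [8, Theorem 8.33].

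The second player keeps an initial part of a run for each method, admissible on the current open set. In each round this player continues one of them by Proposition 2.9, visiting each method infinitely often. For every $y_d$ in the intersection, each method then has a run satisfying (1.3).

Now consider the exact run of a continuous method. By (2.3) and the continuity of superposition operators, each $u_k$ depends continuously on $y_d$. So the sets

$$
\{y_d:\ \|u_k-\bar u\|>\vartheta^k\text{ for some }k\ge k_1\},\qquad k_1\in\mathbb N,
$$

are open, and it suffices to prove that they are dense. We repeat the proof of Proposition 2.9 with $k_0=0$, but without averaging in step (iii). Then (2.10) still holds. We include $\varepsilon'\to0$ as the outermost limit in $\operatorname{Lim}$.

Write $v\rightsquigarrow\mathbf v$ if $\operatorname{Lim}\|v-\iota\mathbf w\|\to0$ as step profiles $\mathbf w$ tend to $\mathbf v$. This relation is preserved by maps that are Lipschitz in $v$, uniformly in $z$. It also implies

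$$
\lim_{r\to\infty}\operatorname{Lim}\int_{\{|v|>r\}}|v|^2=0 .
$$

By mollification and truncation, a map that is continuous in $v$ is a limit of such Lipschitz maps, locally uniformly in $v$ for almost every $z$, and with a common growth bound. It follows that continuous maps of linear growth preserve $\rightsquigarrow$, and that the integrals in (I) converge. The received numbers can then be treated as bounded constant functions. Instruction (K) is covered by Lemma 2.7(i).

For (S), apply the preceding observation to the map $(v,q)\mapsto W(\cdot,v)q+b(\cdot,v)$. It gives (2.11) for the actual weight and right-hand side, with arbitrarily accurate step approximations $(\tilde{\mathbf w},\tilde{\mathbf q})$. By (2.3), the exact answer is related by $\rightsquigarrow$ to the solution of (2.5). By induction $u_k\rightsquigarrow\mathbf u_k$. Since also $\bar u\rightsquigarrow\bar{\mathbf u}$, density follows from (2.10). ∎

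## 3. THE DYNAMICAL LAMÉ SYSTEM

In this section we collect the facts on (1.2) that are needed for Assumption 2.4. The outer normal is denoted by $n$.

### 3.1. Trace estimates

For $\rho=0$ the following lemma is the known hidden regularity estimate; see [3, 9]. We give a proof that includes rectangles and is uniform in the damping parameter.

**Lemma 3.1.** *Let $0\le\rho\le1$ and $g\in Y$, and let $p$ solve*

$$
p_{tt}-\operatorname{div}\sigma(p-\rho p_t)=g,\qquad p|_\Sigma=0,\qquad p(T)=0,\quad p_t(T)=p_1 ,
$$

*where $p_1\in L^2(\Omega)^d$ if $\rho=0$, and $p_1=0$ otherwise. Then, with $C$ independent of $\rho$,*

$$
\|\sigma(p-\rho p_t)n\|_U\le C(\|g\|+\|p_1\|).
$$

*Proof.* By density we may assume that $g$ and $p_1$ are finite expansions in the Dirichlet eigenfunctions of $-\operatorname{div}\sigma$. These lie in $H^2(\Omega)^d$; for rectangles see [4]. Testing with $p_t$, and for $\rho>0$ also with $p_{tt}$, gives

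$$
\sup_t\big(\|p_t\|^2+\|\nabla p\|^2\big)+\rho\|\nabla p_t\|_{L^2(Q)}^2+\rho\|p_{tt}\|_{L^2(Q)}^2\le C(\|g\|+\|p_1\|)^2; \tag{3.1}
$$

cf. [9, (3.15), (3.18)].

Let $w=p-\rho p_t$, and let $X$ be a $C^1$ vector field with $X\cdot n\ge1$ almost everywhere on $\partial\Omega$. Since $w$ vanishes on the boundary, Rellich's identity gives

$$
\int_\Sigma(X\cdot n)\big(\mu|\partial_nw|^2+(\lambda+\mu)(\operatorname{div}w)^2\big)=2\big(p_{tt}-g,(X\cdot\nabla)w\big)_Y+O\big(\|\nabla w\|_{L^2(Q)}^2\big).
$$

Integration by parts in $t$ and $x$ bounds $(p_{tt},(X\cdot\nabla)p)_Y$ by the energy. The term $\rho(p_{tt},(X\cdot\nabla)p_t)_Y$ is bounded by the last two terms on the left of (3.1). The remaining terms are bounded by (3.1) directly. ∎

With $p_1=0$ we set $S_\rho^*g=-\sigma(p-\rho p_t)n$. Its adjoint $S_\rho$ is the very weak solution operator of the damped system, and $S=S_0$. The next lemma expresses $A=S^*S$ through one forward and one backward wave.

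**Lemma 3.2.** *Let $w^\pm\in C^\infty(\overline Q)^d$, where $w^+$ vanishes near $t=0$ and $w^-$ vanishes near $t=T$. Suppose that $w^+=v$ and $w^-=(T-t)v$ on $\Sigma$. Then*

$$
\Big\|Av_t-\tfrac12\big((T-t)\sigma(w^+)n-\sigma(w^-)n\big)\Big\|\le C\big(\|Lw^+\|+\|Lw^-\|+\|w^+(T)\|\big).
$$

*Proof.* The difference $w^+-Sv$ has zero initial and boundary values and the source $Lw^+$. The energy estimate gives $\|w_t^+-Sv_t\|\le C\|Lw^+\|$. The function $p=\frac12(w^--(T-t)w^+)$ vanishes on $\Sigma$ and at $t=T$. It satisfies

$$
p_t(T)=\tfrac12w^+(T),\qquad Lp=w_t^++\tfrac12\big(Lw^--(T-t)Lw^+\big).
$$

Apply Lemma 3.1 to the difference of $p$ and the adjoint state with source $Sv_t$. ∎

### 3.2. Oscillating solutions

Let $\Gamma$ be a relatively open $C^\infty$ part of $\partial\Omega$. Let $\varphi=t-\zeta_\Gamma(x)$ and $\psi=\psi(x)$ be smooth, with

$$
|\nabla_\Gamma\zeta_\Gamma|<1/c_p . \tag{3.2}
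$$

For fixed $m\ne0$ and $\xi$ put

$$
\nu=2\pi m/h^2,\qquad \delta=h\xi/m,\qquad s=\xi^2/m .
$$

Then $e_{m,\xi}=e^{i\nu(\varphi+\delta\psi)}$, $\nu\delta^2=2\pi s$ and $\nu\delta^3=O(h)$. An amplitude is called $o(1)$ if it tends to zero with all derivatives as $h\to0$.

A *phase* of speed $c\in\{c_p,c_s\}$ is a function $\Phi=t-\zeta^\delta(x)$, smooth in $(x,\delta)$, with $c|\nabla\zeta^\delta|=1$. A vector is *polarized* if it is parallel to $\nabla\zeta^\delta$ for $c=c_p$, or orthogonal to it for $c=c_s$. For a polarized amplitude $a$, the terms of order $\nu^2$ in $L(ae^{i\nu\Phi})$ cancel. Hence

$$
L\big((i\nu)^{-1}ae^{i\nu\Phi}\big)=\big(\mathcal D^\delta a+(i\nu)^{-1}La\big)e^{i\nu\Phi}, \tag{3.3}
$$

where $\mathcal D^\delta$ is a first-order operator with smooth coefficients.

**Lemma 3.3.** *Let $a$ be smooth, polarized for $\delta=0$, and compactly supported in the part of $\overline Q$ where $\Phi$ is defined. Assume that it solves the transport equation*

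$$
2a_t+2c^2(\nabla\zeta^0\cdot\nabla)a+c^2(\Delta\zeta^0)a=0 .
$$

*Then there is a function $w=(i\nu)^{-1}(a+o(1))e^{i\nu\Phi}$, supported in $\operatorname{supp}a$, with $\|Lw\|\to0$.*

*Proof.* Let $\Pi=-c^2\nu^{-2}\nabla\operatorname{div}$ for $c=c_p$, and $\Pi=-c^2\nu^{-2}(\Delta-\nabla\operatorname{div})$ for $c=c_s$. Then $L\Pi=\Pi(\partial_t^2-c^2\Delta)$. On the amplitude of $e^{i\nu\Phi}$, the operator $\Pi$ acts as the projection onto polarized vectors, up to $O(1/\nu)$. By the eikonal and transport equations, $(\partial_t^2-c^2\Delta)(ae^{i\nu\Phi})$ has an amplitude of size $O(|\nu\delta|+1)$. So $w=(i\nu)^{-1}\Pi(ae^{i\nu\Phi})$ has the stated properties. ∎

We call $w$ a *beam*. Its traction is

$$
\sigma(w)n=-\big(\lambda(\nabla\zeta^0\cdot a)n+\mu(\nabla\zeta^0\cdot n)a+\mu(a\cdot n)\nabla\zeta^0+o(1)\big)e^{i\nu\Phi}. \tag{3.4}
$$

The coefficients in (3.4) and in the transport equation are real and independent of $m$ and $\xi$.

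By (3.2), near any compact subset of $\Gamma$ there are four phases with boundary value $\varphi+\delta\psi$. For each speed, one is *outgoing*, meaning that its rays enter $\Omega$ as $t$ increases, and one is *incoming*. The following two facts hold at $\delta=0$, and hence for small $\delta$.

**(B1)** Every vector is uniquely the sum of polarized vectors for the two outgoing phases, and likewise for the two incoming phases. Indeed, the two gradients have equal tangential parts and normal parts of the same sign, so their inner product is positive.

**(B2)** Polarized amplitudes for the four phases correspond bijectively to pairs consisting of the total trace and the total leading traction. To see this, freeze the phases at a boundary point. The four normal wave numbers are distinct, so the resulting plane waves span the $2d$-dimensional solution space of a second-order system of ordinary differential equations in the normal variable. Trace and traction are Cauchy data for this system, because $\mu I+(\lambda+\mu)nn^T$ is invertible.

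By (B1), a boundary error $(i\nu)^{-1}o(1)e_{m,\xi}$ can be removed exactly. One adds two terms of the form (3.3), with polarized $o(1)$ amplitudes cut off near the boundary. This changes $Lw$ and $\sigma(w)n$ by terms that tend to zero, and it does not enlarge the support in time. Consequently, **in Lemma 3.2 it suffices to match the boundary values to leading order.** We will use this with $v=(i\nu)^{-1}e_{m,\xi}b$, for which $v_t=e_{m,\xi}(b+o(1))$ and $\|w^+(T)\|=O(1/\nu)$.

**Lemma 3.4.** *Conditions (A3) and (A4) hold for every open $\Sigma_0\subset(0,T)\times\Gamma$ and every finite $Z\subset\Sigma_0$.*

*Proof.* If $p$ is smooth and vanishes on $\Sigma$ and near $t=T$, then $S^*(Lp)=-\sigma(p)n$. Given $\beta$, extend $(\mu I+(\lambda+\mu)nn^T)^{-1}\beta$ to a smooth function $\tilde\beta$ supported near $\operatorname{supp}\beta$. Then

$$
p=\operatorname{dist}(x,\partial\Omega)\,\tilde\beta \tag{3.5}
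$$

satisfies $S^*(Lp)=\beta$.

Next, by (B2), choose polarized amplitudes $a_1,\dots,a_4$, smooth in $\delta$ and cut off near $\operatorname{supp}\beta$, with total trace zero and leading traction $-\beta$. Put

$$
y_{m,\xi}=L\Big((i\nu)^{-1}\sum_{j=1}^4a_je^{i\nu\Phi_j}\Big).
$$

Then $S^*y_{m,\xi}=e_{m,\xi}(\beta+o(1))$. By (3.3), $\limsup\|y_{m,\xi}\|\le\sum_j\|\mathcal D_j^0a_j|_{\delta=0}\|$, which is independent of $m$ and $\xi$. Moreover, $y_{m,\xi}$ is $e^{i\nu t}$ times a bounded function with bounded $t$-derivative and compact support in $(0,T)$. Integration by parts in $t$ gives the asymptotic orthogonality. This proves (A3).

For (A4), start with a finite eigenfunction expansion $g$ whose coefficients are smooth in $t$. Such functions are dense, and $S^*g$ is smooth near $Z$ by local elliptic regularity. Near each $z\in Z$, construct (3.5) for $q_z-S^*g$, and cut it off at distance $r$ from $z$ in all $d+1$ variables. The second derivatives of the resulting function $p$ are $O(1/r)$, on a set of volume $O(r^{d+1})$. Thus $\|Lp\|=O(r^{(d-1)/2})\to0$, while $S^*(g+Lp)=q_z$ near $z$. ∎

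## 4. THE DIRICHLET CONTROL PROBLEM AND CONVERGENCE ANALYSIS

By Theorem 2.5 and Lemma 3.4, Theorem 1.1 follows once (A1) and (A2) are verified for a function $\varphi$ satisfying (3.2). In (A1) it suffices to consider $b\in C_c^\infty(\Sigma_0)^d$.

### 4.1. Two opposite flat faces

Assume (G2). Put $c_i=c_s$ for $i<d$, $c_d=c_p$, and $\tau_i=\ell/c_i$. We take

$$
\Sigma_0=(0,T)\times B\times\{0,\ell\},\qquad \varphi=t,\qquad \psi=\sqrt{\frac{2}{c_p\ell}}\;x_1,\qquad G_{ii}=\frac{c_i^2\,t}{c_p\ell}.
$$

By Dirichlet's approximation theorem we can let $h\to0$ so that $\tau_i/h^2\to0$ modulo $1$ for all $i$.

All phases are linear, with normal slowness $(c_i^{-2}-\delta^2|\nabla\psi|^2)^{1/2}$. For $\delta=0$ the rays run back and forth between the two faces, and the $i$th coordinate vector is polarized for the speed $c_i$. One crossing forward in time multiplies the oscillating factor by

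$$
\exp\Big(-i\nu\ell\big(c_i^{-2}-\delta^2|\nabla\psi|^2\big)^{1/2}\Big)=e^{2\pi is\,c_i/c_p}+o(1).
$$

A crossing backward in time gives the inverse factor. Note that $c_i/c_p=G_{ii}(t+\tau_i)-G_{ii}(t)$.

We build $w^+$ from the beams emitted by the components $b_i$ and their finitely many reflections. Each reflection changes the sign. Label the faces by $j\in\mathbb Z/2\mathbb Z$ and suppress $x'\in B$. By (3.4), for $s=0$ the leading traction amplitude of $w^+$ is

$$
c_ib_i(t,j)+2c_i\sum_{r\ge1}(-1)^rb_i(t-r\tau_i,j+r).
$$

We construct $w^-$ in the same way, backward in time, from $(T-t)b$. Its traction is given by the same formula with the opposite sign and with $t+r\tau_i$ in place of $t-r\tau_i$.

For general $s$, the term coming from the time $t+r\tau_i$, $r\in\mathbb Z$, acquires the factor $\exp\big(2\pi is(G_{ii}(t)-G_{ii}(t+r\tau_i))\big)$. Lemma 3.2 now gives the limit in (A1), with

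$$
(Mb)_i(t,j)=c_i\sum_{r\in\mathbb Z}(-1)^r\big(T-\max\{t,t+r\tau_i\}\big)\,b_i(t+r\tau_i,j+r).
$$

The sum has a bounded number of nonzero terms. So $M$ is bounded on $L^2$ and $L^\infty$, and $M(\Lambda)\to M$ along integers $\Lambda\to\infty$ with $\Lambda c_s/c_p\to0$ modulo $1$.

For (A2), choose $t^0\in(0,T-\tau_d)$ such that $t^0+\tau_d\mathbb Z$ contains neither $0$ nor $T$, and fix $x'\in B$. Let

$$
z^0=(t^0,x',0),\qquad z^1=(t^0+\tau_d,x',\ell).
$$

Let $V^0,V^1$ be small neighborhoods of these points, identified by translation. Take for $e^0=e^1$ the $d$th coordinate vector. The condition on $G$ holds, and

$$
M_{01}=M_{10}=-c_p(T-t-\tau_d),
$$

which is negative and bounded away from zero on $V^0$. For $Z$ we take the points where the reflected P ray through $z^0$ meets $\Sigma$. This proves Theorem 1.1 under (G2). ∎

### 4.2. Smooth domains

Let $\partial\Omega$ be smooth. At a point $x_*$ of maximal distance from the origin, the boundary has positive definite curvature. To describe the waves we use rotated coordinates $(x',x_d)$ in which the $x_d$-direction is tangent at $x_*$. The constraints still refer to the original axes.

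Lines in the $x_d$-direction that pass just inside $x_*$ cut out short chords. These are transversal to $\partial\Omega$ at both ends, and their lengths take all small positive values. We set

$$
\varphi=t-x_d/c_p\quad\text{on }\partial\Omega .
$$

Then (3.2) holds at the ends of these chords.

*Choice of $T_0$ and of the chord.* Since $|\nabla_\Gamma\varphi|\le1/c_p<1/c_s$, both S phases with boundary value $\varphi$ exist in a fixed neighborhood of $x_*$. Their rays are uniformly transversal to the boundary. We can therefore choose $T_0>0$ with two properties. Chords of all lengths up to $c_pT_0$ exist. The S rays through points near their ends, followed into $\Omega$, stay in $\Omega$ and in this neighborhood for the time $T_0$.

Let $T<T_0$. Near the ends of the chord of length $c_pT$, both P phases with boundary value $\varphi$ exist. There is $t_1>0$ such that their rays, followed into $\Omega$, stay in $\Omega$ and in the domain of the phase for the time $t_1$. We pass to a slightly shorter chord and a thin tube around it,

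$$
\{x'\in B,\ a_0(x')<x_d<a_1(x')\},\qquad \ell(x')=a_1(x')-a_0(x'),
$$

whose ends lie in $\partial\Omega$ and which satisfies $T-t_1<\ell/c_p<T$.

Let $V^j$ be the set where $x'\in B$, $x_d=a_j(x')$, and $\varphi$ lies in a short interval. We choose this interval and $B$ so that both sets are relatively compact in $\Sigma$. They are identified along the P rays, and $\Sigma_0=V^0\cup V^1$. Then $t<t_1$ on $V^0$ and $t>T-t_1$ on $V^1$.

*The phase along the chord.* After shrinking $B$, choose a smooth local solution $\psi(x')$ of the eikonal equation

$$
\tfrac12c_p\,\ell(x')\,|\nabla\psi(x')|^2=1 .
$$

For small $\delta$, the outgoing P phase from the first end exists along the whole tube. Expanding $c_p^2|\nabla\Phi|^2=1$ in $\delta$ gives

$$
\Phi=t-x_d/c_p+\delta\psi+\tfrac12\delta^2c_p|\nabla\psi|^2(x_d-a_0)+O(\delta^3).
$$

Thus $e^{i\nu\Phi}=e_{m,\xi}$ on $V^0$, and $e^{i\nu\Phi}=e_{m,\xi}(e^{2\pi is}+o(1))$ on $V^1$. We set $G=0$ on $V^0$ and $G=I$ on $V^1$.

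*Verification of (A1).* To construct $w^+$, split $b|_{V^0}$ by (B1) into an outgoing P beam, which follows the tube, and an outgoing S beam. On $V^1$, add outgoing P and S beams whose total trace is $b|_{V^1}$ minus the trace of the arriving beam. By the choice of $T_0$ and $t_1$, all beams except the one in the tube reach $t=T$ without meeting the boundary again.

The wave $w^-$ is constructed in the same way from $(T-t)b$. Here we use incoming phases and start at $V^1$, taking $e^{-2\pi is}e^{i\nu\Phi}$ as the oscillating factor in the tube.

By Lemma 3.2 and (3.4), the limit in (A1) exists. For $s=0$ it is given by a smooth real $2d\times2d$ matrix $M$ acting on the values of $b$ at corresponding points of $V^0$ and $V^1$. For general $s$, the block from $V^0$ to $V^1$ is multiplied by $e^{2\pi is}$, and the opposite block by $e^{-2\pi is}$. This is $M(s)$. Moreover, $M(\Lambda)=M$ for all integers $\Lambda$.

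*Verification of (A2).* Let $b$ be supported in $V^0$ and parallel to the chord. Then $w^-$ vanishes near $V^1$. On $V^1$, the wave $w^+$ has total trace zero and contains a nonzero incoming P amplitude. By (B2) its leading traction is nonzero. So the block of $M$ from $V^0$ to $V^1$ does not vanish.

Fix corresponding points $z^0,z^1$. We can choose signed vectors $e^0,e^1$ along the original coordinate axes such that $M_{10}(z^0)<0$. Since $M$ is self-adjoint, $M_{01}$ equals $M_{10}$ times a positive Jacobian. After shrinking $V^0$ and $V^1$, all coefficients are bounded and (A2) holds with $Z=\{z^0,z^1\}$. This proves Theorem 1.1 under (G1). ∎

### 4.3. Vanishing damping

Let $\bar u_\rho$ solve (1.1) with $S$ replaced by $S_\rho$. This is the regularized problem of [9], for which the semi-smooth Newton method converges locally superlinearly at each fixed $\rho>0$.

**Theorem 4.1.** *For every $y_d\in Y$ we have $\bar u_\rho\to\bar u$ in $U$ as $\rho\to0$.*

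*Assume in addition (G1) or (G2), and fix a pointwise method independent of $\rho$. For every $y_d$ in a residual set there are infinitely many $k$ with the following property: for all sufficiently small $\rho$, depending on $k$, the method has a run on the damped problem with $\|u_k-\bar u_\rho\|>\vartheta^k$.*

*Proof.* By Lemma 3.1 the operators $S_\rho$ are uniformly bounded. For a finite eigenfunction expansion $g$, the adjoint equation is a finite system of ordinary differential equations depending continuously on $\rho$. Hence $S_\rho^*\to S^*$ strongly.

Let $u$ be the trace of some $w\in C_c^\infty((0,T)\times\mathbb R^d)^d$. Then $S_\rho u-w$ solves the damped system with zero initial and boundary values and the source $-Lw+\rho\operatorname{div}\sigma(w_t)$. The energy estimate and the same eigenfunction argument give $S_\rho u\to Su$. Such $u$ are dense, so $S_\rho\to S$ and $S_\rho^*S_\rho\to A$ strongly. Applying (2.1) for the damped problem at $u=\bar u$ yields $\bar u_\rho\to\bar u$.

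Now take a run from Theorem 1.1 and an index $k$ as in (1.3). Keep the returned values of the first $k$ steps fixed. By (2.3) and strong convergence, the exact answers for the damped problem converge to those for the undamped problem. All inequalities involved are strict. For small $\rho$ the same values are therefore admissible for the damped problem, and $\|u_k-\bar u_\rho\|>\vartheta^k$. ∎
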